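# Minimax Off-Policy Evaluation at Every Horizon with Budgeted Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation (OPE) asks how well a decision rule would perform when the available data were logged under another rule. For tabular Markov decision processes, the optimal error is known once every relevant state–action pair has been seen many times, but not when some pairs are rare or absent. Polynomial corrections handle rare pairs in one-step problems, but their weights multiply over successive steps. We propose *Budgeted Weighting (BW)*, in which all steps of an episode share one correction budget. Consider $S$ states, $A$ actions, horizon $H$, concentrability $C$, returns in $[0,1]$, and $n$ independent transitions per step. We prove that i) BW attains the minimax root mean squared error, which is $\min\{1,\sqrt{C/n}+CSAH/(n\log(SAH))\}$ up to universal constants; ii) knowing the logging propensities removes $A$ from this rate and changes nothing else; and iii) knowing the whole logging distribution lowers the second term to $CS^{1-1/H}/n$ when $H\le\log S$, and gives no gain over ii) at longer horizons.

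## 1 Introduction

Evaluating a policy before deploying it is a basic task in sequential decision making. A hospital may want to assess a treatment protocol from past records, and a lender may want to assess a rule for adjusting credit limits without trying it on customers. There are three obstacles. First, the logged data follow a different distribution from the one the new policy would produce. Second, the logging probabilities are often unknown. Third, in a large state space many situations appear once or never in the log, although together they carry much of the value.

Existing OPE methods include (i) importance sampling and its doubly robust versions [1], [2]; (ii) marginalized importance sampling [3]; and (iii) plug-in methods, which evaluate the policy in the empirical model [4], [5]. The tabular plug-in estimator is asymptotically efficient [4]. The finite-sample guarantees in [4], [5], however, depend on the inverse of the smallest logging probability, which can be arbitrarily large.

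A weaker and widely used coverage assumption is *concentrability*: the target policy visits each state–action pair at most $C$ times as often as the log does [6]. Under assumptions of this kind, the sample complexity of tabular policy *learning* is known up to logarithmic factors at all accuracy levels [7]. To our knowledge, the minimax error of policy *evaluation* has not been determined.

The closest results concern a single decision. Ma, Zhu, Jiao and Wainwright [8] use Chebyshev polynomials for multi-armed bandits whose logging probabilities are unknown but bounded below. For a binary treatment, a covariate with $S$ values, and fixed overlap, Zeng, Balakrishnan, Han and Kennedy [9] prove a lower bound of order $n^{-1}+(S/(n\log n))^2$ on the mean squared error. Tan and Syrgkanis [10] recently reported a matching estimator. These corrections gain a logarithmic factor in bias by using weights that are polynomially large. If one is applied at each of $H$ steps, the bound on the weights becomes exponential in $H$. It is therefore unclear whether any gain survives a long horizon.

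We show that the whole gain survives. Our contributions are as follows.

1. We construct a weight on episodes whose size does not depend on the horizon. The resulting estimator is computed by dynamic programming, and it uses neither $C$ nor the logging distribution.
2. We prove that the minimax error is
$$\min\Big\{1,\ \sqrt{\frac Cn}+\frac{CSAH}{n\log(SAH)}\Big\}$$
up to universal constants, jointly in $S,A,H,C$ and $n$.
3. We also determine the minimax error, up to universal constants, when the propensities or the whole logging distribution are known. In the last case the rate changes form at $H\asymp\log S$.

Several tools come from earlier work. Our weights for a single state–action pair are relatives of estimators for unseen species and support size [11], [12]. Their doubling schedule is modeled on quantum search with an unknown success probability [13]. Truncating a product of series by total degree is a device from robust polynomial approximation [14]. One of our lower bounds uses the moment-matching priors of Wu and Yang [12].

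Section 2 formulates the problem, and Section 3 constructs the BW score and estimator. Section 4 gives the minimax results, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation and Assumptions

### 2.1 The Problem Setup

A *cell* is a triple $z=(h,s,a)$ of a step, a state and an action. There are $K=SAH$ cells. An episode starts from $s_1\sim\nu$. At step $h$, the target policy draws $a_h\sim\pi_h(\cdot\mid s_h)$, and the environment draws $(r_h,s_{h+1})\sim P_{z_h}$, where $z_h=(h,s_h,a_h)$. We know $\nu$ and $\pi$, but not the kernels $P_z$.

We write $\mathbf E$ for expectation over an episode and $\mathbb E$ for expectation over the data. Let $d(z)$ be the probability that an episode visits $z$. The target quantity is
$$J=\mathbf E[R],\qquad R=r_1+\dots+r_H .$$

**Assumption 1 (Bounded Return).** Rewards are nonnegative, and $R\le1$ almost surely.

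**Assumption 2 (Logged Transitions).** For each step $h$ we observe $n$ records $(s,a,r,s')$, with $(s,a)\sim\mu_h$ and $(r,s')\sim P_{(h,s,a)}$. All records are independent.

**Assumption 3 (Concentrability).** For every cell, $d(h,s,a)\le C\mu_h(s,a)$.

We compare three settings. In $\mathsf U$ the logging distributions $\mu_h$ are unknown. In $\mathsf P$ the propensities $\mu_h(a\mid s)$ are known. In $\mathsf D$ the distributions $\mu_h$ are known entirely. For each setting, define
$$\mathcal R=\inf_{\hat J}\ \sup_{\nu,\pi,P,\mu}\ \big(\mathbb E(\hat J-J)^2\big)^{1/2},$$
where the supremum is over instances satisfying Assumptions 1–3. Estimators may be randomized.

Throughout, $S\ge5$, $A,H,n\ge1$ and $C\ge2$. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide only universal constants.

### 2.2 Count-Based Scores

We work with *Poisson sampling*, in which each step has an independent $\mathrm{Poi}(n/2)$ number of records. The cell counts $N_z\sim\mathrm{Poi}(x_z)$ are then independent, with $x_z=n\mu_h(s,a)/2$. Assumption 3 becomes
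$$d(z)\le\kappa x_z,\qquad \kappa=2C/n. \tag{1}$$
Cells with $x_z=0$ are unreachable, and we ignore them. We return to fixed $n$ in the proof of Theorem 9.

Let $\check P_z$ be the empirical law of the outcomes $(r,s')$ observed at $z$. If $N_z=0$, let it be a point mass at one unobserved, independent draw from $P_z$. Write $\check{\mathbf E}$ for expectation over an episode generated by these kernels.

Given the counts, the kernels $\check P_z$ are independent with means $P_z$, and an episode uses each of them at most once. Hence $\check{\mathbf E}f$ is unbiased for $\mathbf Ef$ for every bounded function $f$ of an episode. In particular, almost surely the empirical model satisfies Assumption 1.

**Definition 1 (Count-Based Score).** Let $G$ be a function on finite lists of counts that vanishes whenever one count is zero. Its score is
$$\psi=\sum_{h=1}^H r_h\,G(N_{z_1},\dots,N_{z_h}),$$
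and its estimator is $\check{\mathbf E}\psi$.

The vanishing condition ensures that the estimator does not use the unobserved draws.

**Example 1 (The Plug-In Score).** Let $G=1$ when all counts are positive. The estimator has mean $\mathbf E\sum_h r_h\prod_{i\le h}(1-e^{-x_{z_i}})$. Each cell with $x_z\asymp1$ can cause a bias of order $\kappa$, so the total can be of order $\min\{1,\kappa K\}$.

**Example 2 (The Stepwise Score).** Let $G=\prod_i g(k_i)$, where $g$ is a one-step correction with $|1-\mathbb Eg(N_z)|\lesssim1/(Lx_z)$ and $|g|\le e^{O(L)}$. The product is bounded only by $e^{O(LH)}$. Keeping this bound polynomial in $K$ requires $L\lesssim(\log K)/H$, which gives no gain at long horizons.

We therefore seek a weight that reduces the bias by a factor $L$ and has size $e^{O(L)}$ for every $H$.

## 3 The Proposed Method

### 3.1 Construction of the BW Score

Let $U$ be the average of four independent uniform variables on $[-1,1]$. For integers $k\ge0$, define
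$$\phi_0(k)=\mathbf 1\{k=0\},\qquad \phi_j(k)=(-4^j)^k\,\frac{k!}{(2k)!}\,\mathbb E[U^{2k}]\quad(j\ge1).$$
To a count $k$ we attach signed weights $w(k,b)$ on integer *costs* $b\ge0$:
$$
\begin{aligned}
w(k,0)&=1-2^{-k},\\
w(k,1)&=2^{-k}\mathbf 1\{k\ge1\},\\
w(k,4^j)&=\phi_{j-1}(k)-\phi_j(k)\qquad(j\ge1),
\end{aligned}\tag{2}
$$
and $w(k,b)=0$ for all other $b$.

**Theorem 1 (BW Score).** *For an integer budget $L\ge0$, let*
$$G_L(k_1,\dots,k_h)=\sum_{b_1+\dots+b_h\le L}\ \prod_{i=1}^h w(k_i,b_i), \tag{3}$$
*with $G_L=1$ on the empty list. The following hold for every $h$.*

*(a) $G_L=0$ if some $k_i=0$, and $|G_L|\le e^{3L}$ always.*

*(b) Deleting the entry $k_i$ from the list changes $G_L$ by at most $2^{1-k_i}e^{3L}$.*

*(c) If $N_i\sim\mathrm{Poi}(x_i)$ are independent and $x_i>0$, then*
$$0\le1-\mathbb E\,G_L(N_1,\dots,N_h)\le\min\Big\{1,\ \frac{200}{L+1}\sum_{i=1}^h\frac1{x_i}\Big\}.$$

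The proof is in Appendix A. Its main point is that, although $w(k,\cdot)$ is signed, its Poisson average is a probability distribution on costs with mean $O(1/x)$. Thus $\mathbb EG_L$ is the probability that a sum of independent costs stays within the budget. Rare cells receive more of the budget, even though we do not know which cells are rare.

### 3.2 Establishment of the BW Estimator

The sum in (3) need not be enumerated, because the remaining budget can be carried as part of the state.

**Corollary 2 (BW Estimator).** *Set $V_{H+1}\equiv0$. For $0\le\ell\le L$, writing $z=(h,s,a)$, define*
$$V_h(s,\ell)=\sum_{a:\,N_z\ge1}\pi_h(a\mid s)\sum_{b=0}^{\ell}w(N_z,b)\int\big[r+V_{h+1}(s',\ell-b)\big]\,d\check P_z(r,s'). \tag{4}$$
*Then the estimator of the BW score is $\hat J_L=\sum_s\nu(s)V_1(s,L)$.*

*Proof.* When (4) is unrolled, the reward $r_h$ is multiplied by the sum in (3), evaluated at $N_{z_1},\dots,N_{z_h}$. ∎

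**Algorithm 1 (Budgeted Weighting).**

1. Draw independent $n_1,\dots,n_H\sim\mathrm{Poi}(n/2)$. If some $n_h>n$, return $0$.
2. Keep the first $n_h$ records of step $h$, and compute the counts $N_z$.
3. Set $L=\lfloor(\log K)/12\rfloor$, and run (4) from $h=H$ down to $h=1$.
4. Return $\hat J_{BW}$, the projection of $\hat J_L$ onto $[0,1]$.

Apart from sampling and tabulating $w$, this takes $O((nH+K)(L+1)^2)$ arithmetic operations.

## 4 Theoretical Analysis

### 4.1 Two Lemmas

The first lemma controls well-sampled cells. It uses the total-variance argument familiar from analyses of the plug-in method [4], [5].

Given a set $\mathcal B$ of cells, the *hybrid model* uses $\check P_z$ on $\mathcal B$ and $P_z$ elsewhere. Write $\tilde{\mathbf E}$ and $\tilde d$ for its episode expectation and visit probabilities.

**Lemma 3.** *Suppose $x_z\ge4$ and $d(z)\le\kappa x_z$ on $\mathcal B$. Then, for every cell $z$ and every bounded $f=\sum_h f_h(z_h,r_h)$,*
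$$\mathbb E\,\tilde d(z)^2\le d(z)^2+4\kappa d(z),\qquad \mathbb E(\tilde{\mathbf E}f-\mathbf Ef)^2\le4\kappa\operatorname{Var}(f).$$
*Here $\operatorname{Var}(f)$ is the variance over a true episode.*

*Proof.* For $z$ at step $h$, let $u_z(r,s')$ be $f_h(z,r)$ plus the true expected remainder of $f$ from $s'$. Telescoping over the steps gives
$$\tilde{\mathbf E}f-\mathbf Ef=\sum_{z\in\mathcal B}\tilde d(z)\int u_z\,d(\check P_z-P_z).$$
The factor $\tilde d(z)$ depends only on earlier steps, so the summands are orthogonal. Moreover, $\mathbb E[1/\max(N_z,1)]\le\mathbb E[2/(N_z+1)]\le2/x_z$. Hence
$$\mathbb E(\tilde{\mathbf E}f-\mathbf Ef)^2\le\sum_{z\in\mathcal B}\frac{2\,\mathbb E\tilde d(z)^2}{x_z}\operatorname{Var}_{P_z}(u_z).$$
Wherever the first claim holds, the coefficient in this sum is at most $d(z)(2\kappa+8\kappa/x_z)\le4\kappa d(z)$. The law of total variance gives $\sum_zd(z)\operatorname{Var}_{P_z}(u_z)\le\operatorname{Var}(f)$.

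We now induct on the step of $z$. If $f$ is the indicator of visiting $z$, only earlier cells contribute to the sum, and $\operatorname{Var}(f)\le d(z)$. Since $\mathbb E\tilde d(z)=d(z)$, the first claim follows. The second claim then follows for every $f$. ∎

We will also apply Lemma 3 after letting cells outside $\mathcal B$ stop the episode with prescribed probabilities. This adds an absorbing state and can only decrease $d$ on $\mathcal B$, so the hypotheses still hold.

The second lemma supplies priors for a lower bound. It follows the construction in [12].

**Lemma 4.** *For every integer $D\ge1$ there are nonnegative measures $\alpha,\beta$ on $[1,19D^2]$ such that $\alpha+\beta$ is a probability measure with mean at most $4$, the mass of $\alpha$ is at least $5/8$, and $\int t^j\,d\alpha=\int t^j\,d\beta$ for $1\le j\le D$.*

*Proof.* Let $B=19D^2$. Suppose a polynomial $Q$ of degree at most $D$ satisfies $|Q(t)-1/t|<1/4$ on $[1,B]$. Then $Q(1)-Q(4)>1/4$, and $|Q-1/2|\le3/4$ on $[1,B]$. Markov's polynomial inequality gives
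$$|Q'|\le\frac{2D^2}{B-1}\cdot\frac34\le\frac1{12},$$
which is a contradiction. So the best uniform approximation error is at least $1/4$.

By duality, twice this error equals the maximum of $\mathbb E[1/X]-\mathbb E[1/X']$ over variables on $[1,B]$ whose first $D$ moments agree [12]. Take a maximizing pair, and let $Z=\mathbb E[1/X]+\mathbb E[1/X']\in[1/2,2]$. Define
$$\alpha(dt)=\frac{\mathbb P(X\in dt)}{tZ},\qquad \beta(dt)=\frac{\mathbb P(X'\in dt)}{tZ}.$$
Their masses sum to $1$ and differ by at least $1/4$. The mean of $\alpha+\beta$ is $2/Z\le4$, and the stated moments agree. ∎

### 4.2 Minimax Results

The next two propositions give upper bounds. They are proved in Appendices B and C.

**Proposition 5.** *Under Poisson sampling with any rates satisfying (1),*
$$\big(\mathbb E(\hat J_{BW}-J)^2\big)^{1/2}\lesssim\sqrt\kappa+\frac{\kappa K}{\log K}.$$

**Proposition 6.** *Under Poisson sampling, suppose $A=1$, the rates are known and satisfy (1), and $H\le\max\{2,\frac14\log S\}$. Then some estimator has root mean squared error $\lesssim\sqrt\kappa+\kappa S^{1-1/H}$.*

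The following two give lower bounds. They are proved in Appendices D and E.

**Proposition 7.** *In all three settings, $\mathcal R\gtrsim\min\{1,\sqrt{C/n}\}$. In setting $\mathsf U$, also $\mathcal R\gtrsim\min\{1,CK/(n\log K)\}$. Both bounds hold with rewards restricted to $[0,1/H]$.*

**Proposition 8.** *In setting $\mathsf D$, for every integer $1\le m\le H$,*
$$\mathcal R\gtrsim\min\Big\{1,\ \frac{C\,(SH)^{1-1/m}}{nm}\Big\}.$$

We can now state the main result.

**Theorem 9 (Minimax Error).** *In each setting,*
$$\mathcal R\asymp\min\Big\{1,\ \sqrt{\frac Cn}+\frac{C\,\Gamma}{n}\Big\},$$
*where*
$$\Gamma_{\mathsf U}=\frac{SAH}{\log(SAH)},\qquad \Gamma_{\mathsf P}=\frac{SH}{\log(SH)},\qquad \Gamma_{\mathsf D}=\begin{cases}S^{1-1/H},&H\le\log S,\\ \Gamma_{\mathsf P},&H>\log S.\end{cases}$$
*In setting $\mathsf U$, Algorithm 1 attains this rate.*

*Proof.* For the upper bounds we may assume $\Gamma\le n$, since otherwise any estimate in $[0,1]$ suffices. In every case $H\le\Gamma^2\le n^2$. Step 1 of Algorithm 1 therefore fails with probability at most $He^{-n/6}\lesssim1/n$, and it is enough to work under Poisson sampling.

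*Setting $\mathsf U$.* Combine Propositions 5 and 7.

*Setting $\mathsf P$.* Let $M_h(s)$ be the maximum of $\pi_h(a\mid s)/\mu_h(a\mid s)$ over actions with $\pi_h(a\mid s)>0$. It is finite at every reachable state. Keep each record at such a state with probability
$$\frac{\pi_h(a\mid s)}{M_h(s)\,\mu_h(a\mid s)}.$$
The kept outcomes at $(h,s)$ have law $\sum_a\pi_h(a\mid s)P_{(h,s,a)}$, and their number is Poisson with mean $n\mu_h(s)/(2M_h(s))$. By Assumption 3 at the maximizing action, this mean is at least $d(h,s)/\kappa$, where $d(h,s)=\sum_a d(h,s,a)$.

We have obtained a one-action problem with the same value that satisfies (1), so Proposition 5 gives the upper bound. For the lower bound, take the one-action instances of Proposition 7, make $A$ copies of the action, and use uniform propensities.

*Setting $\mathsf D$.* After the same reduction, the rates are known. If $H>\log S$, use the upper bound for $\mathsf P$. If $\frac14\log S<H\le\log S$, that bound still suffices, because $\Gamma_{\mathsf P}\le S\le e^4S^{1-1/H}$. For smaller $H$, use Proposition 6.

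For the lower bound, apply Propositions 7 and 8. If $H\le\log S$, take $m=H$ and use $H^{1/H}<2$. Otherwise take $m=\lceil\frac12\log(SH)\rceil\le H$, for which $(SH)^{-1/m}\ge e^{-2}$. ∎

We note two consequences. First, suppose each reward lies in $[0,1]$, so that returns lie in $[0,H]$. By rescaling, for $\varepsilon$ below a small constant times $H$, the number of records per step needed for error $\varepsilon$ in setting $\mathsf U$ is
$$\Theta\Big(\frac{CH^2}{\varepsilon^2}+\frac{CSAH^2}{\varepsilon\log(SAH)}\Big).$$

Second, $nH$ logged episodes yield data as in Assumption 2, by taking step $h$ from the $h$th batch of $n$ episodes. Thus, for fixed $A,H,C$ and $\varepsilon$, $O(S/\log S)$ episodes from an unknown logging policy suffice. For large $S$, most states never appear in such a log.

## 5 Conclusions

We have determined the minimax error of finite-horizon tabular OPE under concentrability, up to universal constants, at three levels of knowledge about the log. Sharing one budget across an episode preserves the logarithmic gain of one-step corrections at every horizon. Known propensities remove the dependence on the number of actions. Known state distributions improve the rate further only for horizons shorter than $\log S$.

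The sharp dependence on $H$ is proved for independent transitions. For whole episodes, our reduction loses a factor $H$, and we do not know the sharp dependence. Time-homogeneous models, in which an episode can revisit a cell, also need new arguments. Our constants are not optimized, and the practical choice of the budget is left for future work.

## Appendix A: Proof of Theorem 1

Since $\phi_j(0)=1$ for all $j$, we have $w(0,\cdot)=0$. This proves the first part of (a).

For $k\ge1$, the numbers $\phi_{j-1}(k)$ and $\phi_j(k)$ do not have opposite signs, and the second is larger in absolute value. Using $k!/(2k)!\le1/k!$, we get
$$|w(k,4^j)|\le\frac{4^{jk}}{k!}=2^{-k}\,\frac{(2\cdot4^j)^k}{k!}\le2^{-k}e^{2\cdot4^j}.$$
Therefore
$$\sum_{b\ge1}|w(k,b)|e^{-3b}\le2^{-k}\Big(e^{-3}+\sum_{j\ge1}e^{-4^j}\Big)\le2^{-k}.$$

Define $\|v\|=\sum_{b\ge0}|v(b)|e^{-3b}$, and let $\delta_0$ be the point mass at cost zero. For all $k\ge0$ we have shown that
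$$\|w(k,\cdot)\|\le1,\qquad \|w(k,\cdot)-\delta_0\|\le2^{1-k}.$$
This norm is submultiplicative under convolution, and $|\sum_{b\le L}v(b)|\le e^{3L}\|v\|$. Now $G_L$ is the sum over $b\le L$ of the convolution of the sequences $w(k_i,\cdot)$. Deleting $k_i$ replaces one factor by $\delta_0$. This proves (a) and (b).

For (c), let $N\sim\mathrm{Poi}(x)$ and $q_j=\mathbb E\phi_j(N)$. Then $q_0=e^{-x}$. For $j\ge1$, summing the cosine series gives
$$q_j=e^{-x}\,\mathbb E\cos(2^jU\sqrt x)=e^{-x}\operatorname{sinc}^4(2^{j-2}\sqrt x),$$
where $\operatorname{sinc}t=(\sin t)/t$. Since $\operatorname{sinc}(2t)=\operatorname{sinc}(t)\cos t$, the sequence $q_0,q_1,\dots$ is nonincreasing, and it tends to zero.

It follows that $\bar w(b)=\mathbb Ew(N,b)$ is nonnegative. The costs $0$ and $1$ have total mass $1-e^{-x}$, and the other costs have total mass $e^{-x}$. So $\bar w$ is a probability distribution.

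Put $y_j=4^{j-2}x$, so that $q_j\le\min\{1,y_j^{-2}\}$ for $j\ge1$. The mean of $\bar w$ is at most
$$e^{-x/2}+4e^{-x}+\sum_{j\ge1}4^{j+1}q_j\le\frac3x+\frac{64}x\sum_{j\ge1}\min\{y_j,1/y_j\}\le\frac{200}x,$$
because the last sum is at most $8/3$.

By independence, $\mathbb EG_L$ is the probability that a sum of independent integer costs with these distributions is at most $L$. Markov's inequality gives (c). ∎

## Appendix B: Proof of Proposition 5

Call a cell *heavy* if $x_z\ge x_*:=8\log K$, and *light* otherwise. Consider the hybrid model in which $\mathcal B$ is the set of heavy cells. Let $\mathcal G$ be generated by the counts and kernels $\check P_z$ of those cells. Recall that $e^{3L}\le K^{1/4}$.

Let $\psi^\circ$ be the BW score with all heavy counts deleted from its weights. Put
$$J^\circ=\check{\mathbf E}\psi^\circ,\qquad \bar J=\mathbb E[J^\circ\mid\mathcal G],\qquad \tilde J=\tilde{\mathbf E}R.$$
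Then
$$|\hat J_{BW}-J|\le\underbrace{\min\{1,|\hat J_L-J^\circ|\}}_{(a)}+\underbrace{|J^\circ-\bar J|}_{(b)}+\underbrace{|\bar J-\tilde J|}_{(c)}+\underbrace{|\tilde J-J|}_{(d)}.$$
We bound the second moment of each term.

*Term (a).* The empirical probability of visiting $z$ has mean $d(z)$ and is independent of $N_z$. Theorem 1(b), $R\le1$ and $\mathbb E2^{-N_z}=e^{-x_z/2}$ give
$$\mathbb E|\hat J_L-J^\circ|\le2e^{3L}\sum_{z\text{ heavy}}d(z)e^{-x_z/2}\le2K^{5/4}\kappa x_*e^{-x_*/2}\le\kappa .$$
Term (a) is at most $1$, so its second moment is at most $\kappa$.

*Term (b).* For a sequence $\sigma$ of cells, let $\check p(\sigma)$ and $\tilde p(\sigma)$ be its probabilities in the empirical and hybrid models. Write $J^\circ=\sum_\sigma Y_\sigma$, where $Y_\sigma$ is the contribution of episodes with cell sequence $\sigma$. Theorem 1(a) gives $|Y_\sigma|\le e^{3L}\check p(\sigma)$.

Given $\mathcal G$, the variables $Y_\sigma$ and $Y_{\sigma'}$ are independent unless the two sequences share a light cell. Write $\sigma\sim\sigma'$ when they do. Then
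$$\operatorname{Var}(J^\circ\mid\mathcal G)\le e^{6L}\sum_{\sigma\sim\sigma'}\Big(\mathbb E[\check p(\sigma)\check p(\sigma')\mid\mathcal G]+\tilde p(\sigma)\tilde p(\sigma')\Big).$$

Group the pairs by their first shared light cell $z$. In either model, the probabilities of all continuations after $z$ sum to one. The probabilities of the two prefixes ending at $z$ involve disjoint sets of light kernels, so the conditional mean of their product is the product of their hybrid probabilities. Hence
$$\operatorname{Var}(J^\circ\mid\mathcal G)\le2e^{6L}\sum_{z\text{ light}}\tilde d(z)^2.$$
For a light cell, $d(z)\le\kappa x_*$, so Lemma 3 gives $\mathbb E\tilde d(z)^2\le2\kappa^2x_*^2$. The second moment of (b) is therefore at most
$$4K^{3/2}\kappa^2x_*^2\lesssim(\kappa K/\log K)^2.$$

*Term (c).* Set $t_z=200/((L+1)x_z)$ at light cells and $t_z=0$ at heavy cells. Average first over the light kernels given their counts, and then over those counts. Theorem 1(c) gives
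$$0\le\tilde J-\bar J\le\tilde{\mathbf E}\min\Big\{1,\sum_ht_{z_h}\Big\}\le2\,\tilde{\mathbf E}\Big[1-e^{-\sum_ht_{z_h}}\Big].$$

Suppose each light cell stops the episode with probability $1-e^{-t_z}$. The last expectation is then the probability of stopping in the hybrid model. Its mean is at most
$$\sum_zd(z)t_z\le\frac{200\,\kappa K}{L+1}.$$
Its variance is at most $4\kappa$, by Lemma 3 applied to the stopped process with a unit reward for stopping. Since $L+1\ge(\log K)/12$, the second moment of (c) is $\lesssim\kappa+(\kappa K/\log K)^2$.

*Term (d).* By Lemma 3, its second moment is at most $4\kappa$.

Combining the four bounds completes the proof. ∎

## Appendix C: Proof of Proposition 6

Here $K=SH$. Define heavy and light cells as in Appendix B; they are now known. Write $R=R_1+R_2$, where $R_1$ is the reward collected before the first light cell. We estimate the two parts separately.

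*The first part.* Use the plug-in method, stopping at the first light or empty cell. If empty heavy cells used their unobserved draws instead, Lemma 3 would bound the mean squared error by $4\kappa$. The two versions differ by a number in $[0,1]$ whose mean is at most $\sum_{z\text{ heavy}}d(z)e^{-x_z}\le\kappa$. So $\mathbf ER_1$ is estimated with mean squared error $\lesssim\kappa$.

*The second part.* Define
$$\rho=\frac1{H-1}\sum_{h=2}^H\frac1{x_{z_h}},\qquad \tau=\frac{S^{1/H}}8,\qquad f=\min\{1,R_2\}\,\mathbf 1\{\rho\le\tau\},$$
with $\rho=0$ if $H=1$. By (1), $\mathbf E\rho\le\kappa S$. Therefore
$$0\le\mathbf ER_2-\mathbf Ef\le\kappa S/\tau=8\kappa S^{1-1/H}.$$

Estimate $\mathbf Ef$ by
$$T=\sum_\omega\nu(s_1)\,f(\omega)\prod_{h=1}^Hx_{z_h}^{-1}.$$
The sum runs over all choices of one record per step that link up into an episode $\omega$. The records at $z$ form a Poisson process with intensity $x_zP_z$, so $\mathbb ET=\mathbf Ef$.

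For a Poisson process with intensity $\Lambda$, ordered pairs of points have mean measure $\Lambda\otimes\Lambda$ plus $\Lambda$ on the diagonal. Applying this at each step writes $\mathbb ET^2$ as a sum over the sets $I$ of steps at which two episodes share their record. The term $I=\emptyset$ equals $(\mathbf Ef)^2$.

Fix $I\neq\emptyset$. The weights of the first episode turn its intensities into the true episode law. The second episode retains a factor $1/x_{z_h}$ for each $h\in I$ and follows the true kernels elsewhere. Bound its value of $f$ by one and integrate it out. The steps before $\min I$ contribute $d(z_{\min I})$, and the remaining unshared steps contribute at most one. Thus
$$
\begin{aligned}
\operatorname{Var}T&\le\mathbf E\Big[f\sum_{I\ne\emptyset}d(z_{\min I})\prod_{h\in I}x_{z_h}^{-1}\Big]\\
&\le\kappa H\,\mathbf E\Big[f\prod_{h=2}^H(1+x_{z_h}^{-1})\Big]\le\kappa H\,\mathbf E\big[f(1+\rho)^{H-1}\big],
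\end{aligned}
$$
by (1) and the inequality of arithmetic and geometric means.

For $H=1$ this is at most $\kappa$. For $H\ge2$, use $(1+\rho)^{H-1}\le2^H(1+\rho^{H-1})$ and $f\rho^{H-1}\le\tau^{H-2}\rho$ to obtain
$$\operatorname{Var}T\le\kappa H2^H\,\mathbf Ef+64H4^{-H}\kappa^2S^{2-2/H}.$$

The second term is $\lesssim\kappa^2S^{2-2/H}$. For $H=2$, the first term is at most $8\kappa$. For $3\le H\le\frac14\log S$, note that $f$ vanishes unless a light cell is visited, so $\mathbf Ef\le\kappa Kx_*$. Since $2^H\le S^{0.18}$, the first term is then
$$\lesssim\kappa^2S^{1.18}\log^3S\lesssim\kappa^2S^{4/3}\le\kappa^2S^{2-2/H}.$$
Adding the estimates of the two parts proves the claim. ∎

## Appendix D: Proof of Proposition 7

The instances have a *hub* with reward zero, two absorbing states $\top_0,\top_1$, and $S-3$ ordinary states. The state $\top_y$ gives reward $y/H$ at every step. We say that a cell *pays the bit $y$* if it gives reward $y/H$ and moves to $\top_y$. The target policy is uniform.

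### The first bound

Start at one ordinary state, where every action pays a random bit with mean $\frac12\pm\eta$. Then $J=\frac12\pm\eta$. Let $\mu_1$ give mass $1/C$ to this state and the rest to the hub. At later steps, give mass $1/2$ to each absorbing state. Use uniform propensities throughout, so that Assumption 3 holds.

For $\eta\le1/4$, the Kullback–Leibler divergence between the two data laws is at most $16n\eta^2/C$. Take $\eta=\frac18\min\{1,\sqrt{C/n}\}$ and apply Le Cam's two-point bound. Both instances have the same $\mu$, so the conclusion holds in all three settings.

### The second bound

We may assume that $K$ exceeds a large universal constant, since otherwise the first bound suffices. Let $D=\lceil\log K\rceil$. The risk is nonincreasing in $n$, so it is enough to treat $n\ge CK/D$. Put
$$x_0=\frac1{1000D},\qquad \delta=\frac{Cx_0}{8n},$$
so that $K\delta\le1/8000$.

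*The instances.* The *test cells* are the cells with an ordinary state and step $h\le\lceil H/2\rceil$. There are $K_0\ge K/5$ of them. The initial law, and each transition from the hub into one of these steps, give probability $A\delta$ to every ordinary state and the rest to the hub. Later, the hub is absorbing. Each test cell $z$ pays a fixed bit $y_z$.

A test cell has $d(z)\in[\delta/2,\delta]$. Therefore
$$J=\sum_zv_zy_z,\qquad v_z=d(z)\,\frac{H-h+1}H\in[\delta/4,\delta].$$
The total $W=\sum_zv_z$ does not depend on the bits, and $W\ge K_0\delta/4\gtrsim CK/(n\log K)$.

*The priors.* Take $\alpha,\beta$ from Lemma 4, and draw pairs $(t_z,y_z)$ independently over the test cells. Under hypothesis 1,
$$\mathbb P(t_z\in dt,\,y_z=1)=\alpha(dt),\qquad \mathbb P(t_z\in dt,\,y_z=0)=\beta(dt).$$
Under hypothesis 0, exchange $\alpha$ and $\beta$.

The prior mean of $J$ is at least $5W/8$ under hypothesis 1 and at most $3W/8$ under hypothesis 0. Its variance is at most $\delta W/4\le W^2/K_0$. By Chebyshev's inequality, $J\ge9W/16$ under hypothesis 1 and $J\le7W/16$ under hypothesis 0, each with probability at least $0.99$.

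*The logging distributions.* Let the measure $\Lambda_h$ give mass $4n$ to the hub and $n$ to each absorbing state, split evenly over actions. It gives mass $x_z=x_0t_z$ to each test cell at step $h$. Let $\mu_h$ be $\Lambda_h$ normalized.

The prior mean of $\sum_zx_z$, over all test cells, is at most $4Kx_0\le n/500$. Hence this sum is at most $n$ with probability at least $0.99$. On that event, every $\mu_h$ gives at least $4/7$ to the hub, at least $1/7$ to each absorbing state, and at least $x_0/(7n)\ge\delta/C$ to each of its test cells. Absorption has probability at most $K\delta$, so Assumption 3 holds.

*Indistinguishability.* Consider the experiment in which the records of step $h$ have Poisson intensity $\Lambda_h$. The observations are independent across cells, and only the test cells have different laws under the two hypotheses. A test cell reveals its count, and reveals its bit only if the count is positive.

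The probability of a zero count is the same under both hypotheses. The total variation distance at one test cell is therefore
$$\sum_{k\ge1}\Big|\int e^{-x_0t}\frac{(x_0t)^k}{k!}\,d(\alpha-\beta)(t)\Big|.$$
Expand the exponential. The terms of degrees $1,\dots,D$ vanish by Lemma 4, and $x_0t\le0.019D$. The distance is thus at most
$$\sum_{j>D}\frac{(0.038D)^j}{j!}\le\sum_{j>D}(0.038e)^j\le9^{-D}\le K^{-2}.$$
Summing over cells, the two experiments are at distance at most $1/K\le0.01$.

*Reduction to testing.* Each $\Lambda_h$ has mass at least $6n$. With probability at least $1-He^{-n}\ge0.99$, every step has at least $n$ records. Given the parameters, $n$ of them chosen at random from each step form a sample as in Assumption 2.

Run an estimator with worst-case risk $\varepsilon$ on this sample, and choose hypothesis 1 if its output exceeds $W/2$. By Markov's inequality and the three exceptional events above, this test errs with probability at most $16\varepsilon/W+0.03$ under each hypothesis. The two error probabilities sum to at least $0.99$. Hence $\varepsilon\ge W/40$. ∎

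## Appendix E: Proof of Proposition 8

All actions have the same effect, and both the target policy and the propensities are uniform. Use a hub, an absorbing sink, and $\lfloor(S-2)/2\rfloor$ pairs of states. The two states in each pair are labeled $0$ and $1$.

Take $\lfloor H/m\rfloor$ disjoint blocks of $m$ consecutive steps. A *corridor* is one pair of states during one block. The number $M$ of corridors satisfies
$$\frac{SH}{10m}\le M\le\frac{SH}2.$$

Each corridor has bits $y_1,\dots,y_m$. At its $i$th step, for $i<m$, it moves from label $u$ to label $u\oplus y_i$. At its last step, it gives reward $u\oplus y_m$ and moves to the sink. All other rewards are zero. Put
$$p=\min\Big\{\frac1{4M},\ \frac C{2n}(SH)^{-1/m}\Big\}.$$
At the start of each block, the initial law or the preceding hub transition gives probability $p$ to label $0$ of each corridor in that block. The remaining mass stays at the hub. Each corridor is then entered with probability in $[3p/4,p]$, and its reward is the parity of its bits.

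Let $\mu_h$ give mass $p/C$ to each paired state, $1/4$ to the sink, and the rest to the hub. The paired states receive at most $2Mp/C\le1/4$, so the hub receives at least $1/2$. Assumption 3 holds, and $\mu$ does not depend on the bits.

Under hypothesis $\theta\in\{0,1\}$, draw the bits of the corridors independently, each uniformly among the strings of parity $\theta$. Then $J=0$ under hypothesis 0, and $J$ equals a fixed number at least $3Mp/4$ under hypothesis 1.

The sampled cells are independent of the bits. A given corridor is sampled at all $m$ of its steps with probability at most $(2np/C)^m\le1/(SH)$. So, with probability at least $1/2$, every corridor has an unsampled step. In that case the observed bits are uniform under both hypotheses.

The two data laws are therefore at total variation distance at most $1/2$. Le Cam's bound gives $\mathcal R\gtrsim Mp$, which is the claim. ∎
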